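# A one-identity proof of template pruning for *n*-of-*m* rule extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

A trained unit can be summarized by the *n*-of-*m* rule whose weight template lies nearest to its weights. For a unit with $k$ inputs coded as $-1/+1$, and for Euclidean distance, Alexander and Mozer (1999) showed that only $O(k^2)$ of the exponentially many templates need to be examined: those that copy the signs of the weights and use the inputs of largest magnitude. This article derives both of their pruning theorems from one identity. Which of two equally long templates is nearer does not depend on their common scale, so the comparison can be made at a scale where the favored template is simply the rounded weight vector. The proof computes no optimal parameter, exchanges no inputs, and handles signs, magnitudes and the bias in a single sum of non-negative terms. It holds for every real weight vector and shows exactly when ties or zero weights prevent a strict inequality. We also extend the non-strict inequality to templates with several integer weight levels.

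*Keywords:* Neural networks; Rule extraction; Weight templates; Rounding

## 1. Template pruning

The weights of a trained unit rarely announce the rule that the unit has learned. Consider four input weights followed by a bias:

$$\mathbf w=(9,\,-4,\,-5,\,1,\,1).$$

One might read this unit as computing 1 of $(I_1,\bar I_3)$, meaning that input 1 is on or input 3 is off. But there are 216 expressions of the *n*-of-*m* kind on four inputs, and 393,660 on ten. Alexander and Mozer (1995, 1999) choose among them by giving each expression a *weight template*, an idealized weight vector with a free scale, and selecting the template nearest to $\mathbf w$.

Why is this search feasible? The 1999 article answers with two theorems. The *sign theorem* (their Theorem 1) says that a template should agree in sign with $\mathbf w$. The *magnitude theorem* (their Theorem 2) says that it should use the $m$ inputs with the largest absolute weights. Together they leave $\lfloor (k+1)^2/4\rfloor$ non-constant candidates for a unit with $k$ inputs coded as $-1/+1$.

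The original proofs find the best scale for each of two competing templates and then subtract the resulting distances. We show that this calculation can be avoided, and that the two theorems are instances of one inequality.

## 2. A rounding-based approach to template pruning

Let $\mathbf u$ and $\mathbf v$ be distinct vectors of equal length. The points $p\mathbf u$ and $p\mathbf v$ are equally far from the origin, so their perpendicular bisector passes through it and is the same hyperplane for every $p>0$. Whichever is nearer to $\mathbf w$ at one scale is therefore nearer at every scale. We are free to pick the scale that makes the comparison easiest.

In our example, 1 of $(I_1,\bar I_3)$ has the coefficients $\mathbf u=(1,0,-1,0,1)$, and its rival 1 of $(I_1,\bar I_2)$ has $\mathbf v=(1,-1,0,0,1)$. Table 1 compares them. The best scale for $\mathbf u$ is $p=5$, where each template wins one position and the errors have to be weighed against each other. At $p=9$ both fit badly, but $\mathbf u$ is at least as good in every position.

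**Table 1.** Absolute errors, position by position

| Scale | Errors of $p\mathbf u$ | Errors of $p\mathbf v$ |
|---|---|---|
| $p=5$ | 4, 4, 0, 1, 4 | 4, 1, 5, 1, 4 |
| $p=9$ | 0, 4, 4, 1, 8 | 0, 5, 5, 1, 8 |

The reason is that $9\mathbf u$ is a rounding of $\mathbf w$. Each input weight has gone to the nearest of $-9,0,9$, and the bias to the nearer of $\pm9$. Hence no rival built from these values can do better in any position.

In general, let $\theta$ be a cutoff between the $m$ largest input magnitudes and the rest. If $\theta>0$, rounding at the scale $p=2\theta$ selects those $m$ inputs and gives them the correct signs. Appendix A writes this argument as one identity, which also covers $\theta=0$.

## 3. The argument in detail

### 3.1. Weight templates and their shapes

Fix any $\mathbf w\in\mathbb R^{k+1}$, with the bias in position $k+1$. An *n*-of-*m* expression, $1\le n\le m\le k$, is true when at least $n$ of its $m$ terms are true. Its coefficient vector $\mathbf v$ has $+1$ at each positive term, $-1$ at each negated term, $0$ at the remaining inputs, and bias

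$$v_{k+1}=m+1-2n.$$

The two constant expressions have $m=0$ and $v_{k+1}=\pm1$. A template is a vector $p\mathbf v$ with $p>0$, and its distance after instantiation is

$$d(\mathbf v)=\min_{p\ge0}\|\mathbf w-p\mathbf v\|^2. \tag{1}$$

We admit $p=0$ in Eq. (1) only so that the minimum always exists.

The following terms apply to any vector whose first $k$ entries lie in $\{-1,0,1\}$.

- It *uses* input $i$ if its $i$th entry is non-zero. Its *shape* consists of the number $m$ of inputs it uses and the magnitude of its bias.
- It is *aligned* if none of its $k+1$ entries has sign opposite to the corresponding weight. A zero agrees with either sign.
- It is *leading* if it is aligned and no input it omits has a larger absolute weight than an input it uses.

Vectors of the same shape have the same length. Whenever $\|\mathbf u\|=\|\mathbf v\|$, expanding the squares gives

$$\|\mathbf w-p\mathbf v\|^2-\|\mathbf w-p\mathbf u\|^2=2p\,(\mathbf u-\mathbf v)\cdot\mathbf w. \tag{2}$$

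Theorem 1 in Appendix A concerns an aligned $\mathbf u$ and a rival $\mathbf v$ of the same shape. Suppose a cutoff $\theta\ge0$ lies at or below the absolute weights of the inputs that only $\mathbf u$ uses, and at or above those of the inputs that only $\mathbf v$ uses. The theorem shows that

$$\|\mathbf w-p\mathbf u\|\le\|\mathbf w-p\mathbf v\|\quad\text{for every }p>0, \tag{3}$$

with equality exactly when $w_i=\theta(u_i+v_i)$ wherever $u_i\ne v_i$. Each pruning theorem follows from a choice of $\theta$.

### 3.2. Pruning by sign

Let $\mathbf u$ be aligned, and obtain $\mathbf v$ by reversing some of its non-zero entries, possibly including the bias. The two vectors use the same inputs, so we may take $\theta=0$. Then Eq. (3) holds, and it is strict exactly when some reversed position has a non-zero weight. This is the sign theorem.

### 3.3. Pruning by magnitude

Let $\mathbf u$ be leading, and let $\mathbf v$ be any vector of the same shape. Take $\theta$ to be the $m$th largest absolute input weight, or $0$ if $m=0$. Then Eq. (3) holds.

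Equality forces $\mathbf v$ to be aligned, and forces every input used by just one of the two vectors to have absolute weight $\theta$. In that case $\mathbf v$ is also leading. Conversely, two leading vectors of the same shape tie, because Eq. (3) applies in both directions. Thus $\mathbf u$ is strictly nearer than every rival of its shape that is not itself leading. This contains the magnitude theorem.

Alexander and Mozer state strict inequalities without mentioning zeros or ties, but these exceptions are unavoidable. The vectors $(1,1,1)$ and $(1,-1,1)$ fit $\mathbf w=(1,0,1)$ equally well, and $(1,0,0)$ and $(0,1,0)$ fit $\mathbf w=(1,1,0)$ equally well.

### 3.4. Instantiating template parameters

Whatever value of $p$ is best for $\mathbf v$, the vector $\mathbf u$ does at least as well with that same value. Hence $d(\mathbf u)\le d(\mathbf v)$.

A strict inequality in Eq. (3) also survives instantiation. This is immediate if the best value for $\mathbf v$ is positive. If it is zero, then $d(\mathbf v)=\|\mathbf w\|^2$. Applying Theorem 1 and Eq. (2) to $\mathbf v$ and to $-\mathbf v$ gives $\mathbf u\cdot\mathbf w>\mathbf v\cdot\mathbf w$ and $\mathbf u\cdot\mathbf w\ge-\mathbf v\cdot\mathbf w$. So $\mathbf u\cdot\mathbf w>0$, and a small positive $p$ shows that $d(\mathbf u)<\|\mathbf w\|^2$.

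The original proofs let $p$ range over all real numbers. That convention is covered too, since a negative scale for $\mathbf v$ is a positive scale for $-\mathbf v$, which has the same shape and uses the same inputs. The comparison is then strict whenever Eq. (3) is strict for both $\mathbf v$ and $-\mathbf v$. In particular it is strict when the inputs of $\mathbf v$ are not a set of $m$ largest and $\mathbf u$ is leading. The tie for $\mathbf v=-\mathbf u$, noted in a footnote to the original sign theorem, is explained in the same way.

### 3.5. Counting the candidates

Replacing $n$ by $m+1-n$ reverses the bias. Every shape that occurs among the expressions therefore contains a leading coefficient vector, and by Sections 3.3 and 3.4 any one of these is optimal within its shape. For each $m\ge1$ the bias has $\lfloor(m+1)/2\rfloor$ possible magnitudes. A globally nearest template is thus found among one constant template and

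$$\sum_{m=1}^k\left\lfloor\frac{m+1}{2}\right\rfloor=\left\lfloor\frac{(k+1)^2}{4}\right\rfloor$$

others, however ties are broken. These are the candidates of Alexander and Mozer. If only conjunctions and disjunctions are wanted, the bias has magnitude $m-1$ and $k$ candidates suffice.

### 3.6. Augmented expressions

Alexander and Mozer also wrap an *n*-of-*m* expression in an OR or an AND with further terms, which receive a larger integer coefficient. Their procedure assigns the larger coefficients to the larger weights. Theorem 2 in Appendix A justifies this assignment by applying Theorem 1 to one level of coefficients at a time.

Consequently, one candidate suffices for each list of coefficient magnitudes and each bias value. For expressions nested $L$ times, suppose that the coefficients are integers and that their magnitudes and the bias are determined by $m$, $n$, the $L$ group sizes and the outermost connective. This is so for the templates that Alexander and Mozer specify at $L=1$; they only outline the deeper ones. There are then at most $2k^{L+2}$ candidates, in agreement with their $O(k^{L+2})$ figure.

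## 4. Related work

### 4.1. Alexander and Mozer

The pruning theorems and the extraction algorithm are due to Alexander and Mozer (1995, 1999), who built on the weight templates of McMillan (1992). We know of no later proof written for these templates. Their appendix treats the two theorems separately. Each proof minimizes two quadratics, substitutes the two minimizers, and reduces the difference to a fraction whose sign is then examined. None of those steps is needed here.

### 4.2. Yin and colleagues

The shortest related arguments that we know come from weight quantization. Yin et al. (2016) fix the number of entries at each level, which fixes the length. They then bound the inner product using the largest magnitudes, and optimize the scale by completing the square. Zhang et al. (2019) give a similar argument for ternary vectors in terms of cosines. Neither has a bias tied to $m$, but the method adapts readily: for a leading $\mathbf u$, one maximizes first over signs and then over subsets to get

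$$\mathbf v\cdot\mathbf w\le\sum_i|v_i||w_i|\le\mathbf u\cdot\mathbf w.$$

Our use of equal lengths in Eq. (2) is shared with this work. The difference is that we do not optimize the scale, and we replace the two successive maximizations by one comparison made separately in each position. The equality cases can then be read directly from the terms. This is a modest gain, since the adapted argument is already very short: the saving is in the number of distinct steps rather than the number of lines.

### 4.3. Other research

Finding a nearest vector by sorting magnitudes and copying signs goes back at least to the permutation codes of Slepian (1965) and Berger et al. (1972). Thom and Palm (2013) study sign and order preservation for projections onto symmetric sets. Eberhard and Roshchina (2014) obtain such results from an inequality for finite reflection groups.

Scaling followed by rounding is also a known technique. Gao et al. (2025) and Zadeh and Constantinides (2026) show that an optimal direction in a product grid arises by rounding at some scale, and they search for that scale. Templates do not form a product grid, because the bias depends on $m$. We instead fix the shape and write down a scale that certifies the candidate. Algebraically, our cutoff $\theta$ acts as a Lagrange multiplier for the number of inputs, the device familiar from Neyman and Pearson (1933) and Everett (1963). Our contribution is to combine these standard ideas into a single identity for the pruning theorems.

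## 5. Conclusion and future directions

For $-1/+1$ inputs and Euclidean distance, both pruning theorems express the fact that a rounded vector is nearest in every position. Because templates of one shape have equal length, a comparison at the rounding scale settles the comparison at all scales.

We have not treated the variants for 0/1 inputs or grouped inputs. In the first, the bias depends on the number of negated terms, and in the second, templates have extra free parameters. It would be interesting to know whether an equally short identity governs those cases.

## Appendix A

Theorem 1 gives both pruning theorems, as described in Sections 3.2–3.4. Theorem 2 is needed only for augmented expressions. Throughout, $\mathbf w\in\mathbb R^{k+1}$ is arbitrary.

### A.1. Theorem 1

*Let $\mathbf u$ and $\mathbf v$ have the same shape, with $\mathbf u$ aligned. Let $\theta\ge0$ satisfy $|w_i|\ge\theta$ at every input used only by $\mathbf u$, and $|w_i|\le\theta$ at every input used only by $\mathbf v$. Then for every $p>0$,*

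$$\|\mathbf w-p\mathbf u\|\le\|\mathbf w-p\mathbf v\|,$$

*with equality if and only if $w_i=\theta(u_i+v_i)$ at every position where $u_i\ne v_i$.*

**Proof.** Since $\sum_i(u_i-v_i)(u_i+v_i)=\|\mathbf u\|^2-\|\mathbf v\|^2=0$, Eq. (2) can be written as

$$\|\mathbf w-p\mathbf v\|^2-\|\mathbf w-p\mathbf u\|^2=2p\sum_{i=1}^{k+1}(u_i-v_i)\bigl(w_i-\theta(u_i+v_i)\bigr).$$

Where $u_i\ne v_i$, the summand is

$$\begin{cases}
2u_iw_i & \text{if } v_i=-u_i \text{ (the only possibility for the bias)},\\
|w_i|-\theta & \text{if only } \mathbf u \text{ uses input } i,\\
\theta-v_iw_i & \text{if only } \mathbf v \text{ uses input } i.
\end{cases}$$

Each is non-negative by hypothesis, and each vanishes exactly when $w_i=\theta(u_i+v_i)$. ∎

The number $\theta(u_i+v_i)$ is the midpoint of $2\theta u_i$ and $2\theta v_i$. For $\theta>0$, each summand therefore records the rounding comparison of Section 2.

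### A.2. Theorem 2

*Let $\mathbf u$ and $\mathbf v$ be integer vectors such that $|v_1|,\dots,|v_k|$ is a rearrangement of $|u_1|,\dots,|u_k|$. For all inputs $i$ and $j$, suppose that $u_iw_i\ge0$, and that $|u_i|>|u_j|$ implies $|w_i|\ge|w_j|$. Suppose also that either $v_{k+1}=u_{k+1}$, or $v_{k+1}=-u_{k+1}$ and $u_{k+1}w_{k+1}\ge0$. Then $\|\mathbf w-p\mathbf u\|\le\|\mathbf w-p\mathbf v\|$ for every $p>0$.*

**Proof.** For $h=1,2,\dots$, let $\mathbf u^{(h)}$ have the entry $\operatorname{sign}(u_i)$ at each input with $|u_i|\ge h$, and zero elsewhere, including the bias. Define $\mathbf v^{(h)}$ in the same way. These two vectors have the same shape, and $\mathbf u^{(h)}$ is leading. By Section 3.3 and Eq. (2), $(\mathbf u^{(h)}-\mathbf v^{(h)})\cdot\mathbf w\ge0$. Hence

$$(\mathbf u-\mathbf v)\cdot\mathbf w=(u_{k+1}-v_{k+1})w_{k+1}+\sum_h(\mathbf u^{(h)}-\mathbf v^{(h)})\cdot\mathbf w\ge0.$$

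As $\|\mathbf u\|=\|\mathbf v\|$, Eq. (2) gives the claim. ∎
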